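# FIXED-k NEAREST-NEIGHBOR REWARDS MAXIMIZE STATE ENTROPY AT THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent without extrinsic rewards is often paid the logarithm of the distance from its current state to the $k$-th nearest state in its buffer. The MaxEnt-Veritas algorithm trains a sequence of policies on this reward and returns their uniform mixture. Its existing guarantee assumes a smooth entropy functional and includes the sup-norm error of the kNN density estimate. Shannon entropy is not smooth, and for fixed $k$ that error does not vanish, so the guarantee does not imply convergence.

In this paper, we prove convergence to the maximum differential entropy for every fixed $k\ge1$. Suppose the state densities have smoothness $\alpha\in(0,2]$ in dimension $p$. After $T$ iterations and $n$ sampled states in total, the expected entropy gap is $O(n^{-\alpha/(\alpha+p)}+\log n/T)$, apart from the training error. There is no density estimation term, and the algorithm does not need to know $\alpha$. We also prove that no algorithm can improve on $n^{-\alpha/(\alpha+p)}$, even with unlimited exact planning.

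## 1 INTRODUCTION

Maximum state entropy (MaxEnt) exploration seeks a policy whose state distribution is as spread out as the environment permits. The guarantees of Hazan et al. (2019) and Tiapkin et al. (2023) concern finite state spaces, where visits can be counted. In continuous spaces, a common substitute for counting is the $k$-nearest-neighbor (kNN) reward of Liu & Abbeel (2021).

The paper *Rethink Maximum State Entropy* (Anonymous) combines this reward with a planning oracle and uniform policy mixing. It calls the result MaxEnt-Veritas (MaxEnt-V). Algorithm 1 states that method with the sampling step made explicit: each policy contributes $m$ states to a common buffer.

> **Algorithm 1** MaxEnt-V with a buffer.
>
> **Require:** integers $k,m,T\ge1$ and any initial policy $\pi_0$.
>
> 1. **for** $t=0,\dots,T-1$ **do**
> 2. &emsp;Draw $m$ independent states from the state distribution of $\pi_t$ and add them to the buffer.
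> 3. &emsp;Set $r_t(x)=\log\|x-x^{k\mathrm{NN}}\|_2^p$, with neighbors taken from the buffer. Use a constant reward if it holds fewer than $k$ states.
> 4. &emsp;Train a policy $\pi_{t+1}$ on $r_t$.
> 5. **return** the uniform mixture of $\pi_0,\dots,\pi_T$.

The main theorem of that paper treats the difference between the kNN estimate and the true density as a worst-case error. Its experiments use $k=3$, for which this difference stays of constant order forever. We show that the algorithm converges anyway, and that this noise costs nothing in the minimax rate. Our contributions are as follows:

- We bound the gap in true differential entropy for all $k$, $m$ and $T$ (Theorem 1). The smoothness assumption on the functional and the density estimation error are replaced by a regularity condition on the environment. Densities may vanish or jump.
- We prove a lower bound that matches the dependence on the number of samples up to a constant factor (Theorem 2).
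- We develop a way to analyze kNN rewards on adaptively collected data, by running each ball on its own Poisson clock (Propositions 1 and 2).

## 2 PRELIMINARY

**Induced state distributions:** Consider a Markov decision process (MDP) with states in $I=[0,1]^p$ and discount $\gamma\in(0,1)$. If $d_{\pi,i}$ is the law of the state at step $i$ under policy $\pi$, let $d_\pi=(1-\gamma)\sum_{i\ge0}\gamma^id_{\pi,i}$. One episode stopped at a geometric time gives one draw from $d_\pi$.

We assume that each $d_\pi$ has a density, extended by zero to $\mathbb R^p$, and that $M=\sup_\pi\sup_x d_\pi(x)<\infty$. Note that $M\ge1$. Let $\mathcal D$ be the set of finite mixtures of the $d_\pi$, and write

$$H(d)=-\int_I d\log d,\qquad \operatorname{gap}(d)=\sup_{f\in\mathcal D}H(f)-H(d),\qquad D(f,g)^2=\int_I(\sqrt f-\sqrt g)^2 .$$

On $\mathcal D$ we have $-\log M\le H\le0$. The output of Algorithm 1 has density $\bar d=\frac1{T+1}\sum_{t=0}^Td_{\pi_t}$. We set $n=m(T+1)$, so the algorithm draws fewer than $n$ states.

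**Training error:** With $\langle f,r\rangle=\int_I fr$, define

$$\varepsilon_{1,t}=\sup_\pi\langle d_\pi,r_t\rangle-\langle d_{\pi_{t+1}},r_t\rangle,\qquad \bar\varepsilon_1=\frac1{T+1}\sum_{t=0}^{T-1}\mathbb E\,\varepsilon_{1,t}.$$

The planner may be randomized and may depend on the whole history.

**Regularity:** Let $e(g;E)=\inf_{P\text{ affine}}\sup_E|g-P|$. We use an averaged modulus of smoothness, in the spirit of Sendov & Popov (1988):

$$\omega(h)=\sup_\pi\int_{\mathbb R^p}e\big(d_\pi;\,x+(-2h,2h)^p\big)\,dx .$$

From it we define

$$\Omega(h)=\omega(h)+\int_0^h\frac{\omega(r)}r\,dr,\qquad \Delta(j)=\inf_{1/h\in\mathbb N}\Big\{\Omega(h)+\frac1{jh^p}\Big\}.$$

Call the MDP *$(\alpha,L)$-regular* if $M\le L$ and $\omega(h)\le Lh^\alpha$ for all $h\le1$. By Taylor's theorem, this holds for some $L$ if the $d_\pi$ lie in a Hölder ball of order $\alpha\le2$ on $\mathbb R^p$. For $\alpha\le1$, it also holds if they are uniformly bounded and Hölder on each of finitely many fixed polyhedral pieces, because the windows that meet a jump contribute $O(h)$.

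Throughout, $\psi$ is the digamma function, and $C$ denotes constants that depend only on $p$ and $k$.

### 2.1 THE EXISTING GUARANTEE FOR MAXENT-V

**Lemma 1** *(Anonymous, Theorem 1). Suppose the kNN entropy functional is $\beta$-smooth and $B$-bounded. Let $\bar\varepsilon_0$ be the average sup-norm error of the density estimates. Then MaxEnt-V maximizes that functional up to*

$$\bar\varepsilon_1+2\beta\bar\varepsilon_0+O\Big(\frac{B+\beta\log T}{T}\Big).$$

We quote this result only for comparison. To see why $\bar\varepsilon_0$ persists, take independent uniform samples from $I$. At an interior point, the kNN density estimate converges in law to $k/\Gamma$, where $\Gamma\sim\mathrm{Gamma}(k,1)$. It does not converge to $1$.

## 3 ANALYSIS OF THE kNN REWARD

There are three obstacles to a convergence proof:

- (**O1**) The reward has noise of constant order at every point.
- (**O2**) The planner sees this noise, so the buffer is not an independent sample from the mixture.
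- (**O3**) The entropy gradient is unbounded where the density is small.

We therefore compare accumulated rewards with entropies directly, without estimating a gradient. Let $V_j(x)$ be the volume of the smallest closed ball around $x$ that contains $k$ of the first $j$ states. For $j<k$, set $V_j=\bar v$, where $\bar v\ge1$ is the volume of a ball of radius $\sqrt p$. Then $r_t$ equals $\log V_{(t+1)m}$ up to an additive constant.

The first proposition says that a fixed mixture always earns about its own entropy or more, however the buffer was collected.

**Proposition 1** *For every fixed $f\in\mathcal D$ and $1\le j\le n$,*

$$\mathbb E\langle f,\log V_j\rangle\ge H(f)+\psi(k)-\log j-C\Delta(j).$$

The second says that no sequence of policies earns much more than the entropy of its own mixture.

**Proposition 2** *For every fixed $f\in\mathcal D$ and $\theta\in(0,1]$,*

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\langle d_{\pi_t},\log V_{tm}\rangle\le \mathbb EH(\bar d)+\psi(k)+1-\log n+9\theta\,\mathbb ED(\bar d,f)^2+\frac C\theta\Delta(n)+\frac{CM\log(nM)}T .$$

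Neither proposition requires the planner to be near-optimal. The constant $\psi(k)$ appears in both and cancels, which is why $k$ need not grow. The squared Hellinger distance in Proposition 2 accounts for what the planner gains from the noise. It is absorbed by the concavity of entropy. All proofs are in Appendix A.1.

## 4 CONVERGENCE OF MAXENT-VERITAS

**Theorem 1** *For all $k,m,T\ge1$ and $\delta\in(0,1]$, Algorithm 1 satisfies*

$$\mathbb E\operatorname{gap}(\bar d)\le(1+\delta)\bar\varepsilon_1+\frac C\delta\Big[\frac1T\sum_{t=1}^T\Delta(tm)+\frac{M\log(nM)}T\Big].\tag{1}$$

*In particular, if the MDP is $(\alpha,L)$-regular with $\alpha\in(0,2]$, then for some $C'=C'(p,k,\alpha,L)$,*

$$\mathbb E\operatorname{gap}(\bar d)\le(1+\delta)\bar\varepsilon_1+\frac{C'}\delta\Big[n^{-\alpha/(\alpha+p)}+\frac{\log n}T\Big].\tag{2}$$

In contrast to Lemma 1, the objective is the true entropy, and the bound involves none of $\beta$, $B$ and $\bar\varepsilon_0$. The only error that can persist in (2) is the training error.

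Two cases with exact planning illustrate the bound. With $k=m=1$, the algorithm uses one neighbor and one new state per iteration, and its expected gap is $O(T^{-\alpha/(\alpha+p)})$. With larger batches, an expected gap of $\varepsilon$ is reached with

$$n=O(\varepsilon^{-1-p/\alpha})\ \text{ states}\qquad\text{and}\qquad T=O(\varepsilon^{-1}\log(1/\varepsilon))\ \text{ planning calls}.$$

The exponent in the number of planning calls does not depend on the dimension.

Bound (2) has no $n^{-1/2}$ term. For $p=1$ and $\alpha>1$, MaxEnt-V therefore maximizes entropy faster than the value of the entropy can be estimated.

## 5 CAN ANY ALGORITHM USE FEWER SAMPLES?

We give the competing algorithm more information than Algorithm 1 has. An *$n$-episode algorithm* knows the transition kernel but not the initial distribution. It may call a planner any number of times, and each call returns an optimal policy for the reward supplied. It observes $n$ complete trajectories under adaptively chosen policies. It then outputs a finite mixture of policies, with density $\hat d$.

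**Theorem 2** *There is $L_0=L_0(p)$ such that the following holds for all $\alpha\in(0,2]$, $\gamma\in(0,1)$ and $n\ge1$. For every $n$-episode algorithm, there are an $(\alpha,L_0)$-regular MDP with finitely many actions and an exact planner for which*

$$\mathbb E\operatorname{gap}(\hat d)\ge c\,n^{-\alpha/(\alpha+p)},\qquad c=c(p,\alpha,\gamma)>0 .$$

Thus, for $L\ge L_0$, the minimax gap in the planning-oracle model is $\Theta(n^{-\alpha/(\alpha+p)})$. MaxEnt-V attains it for every fixed $k$ whenever $T\gtrsim n^{\alpha/(\alpha+p)}\log n$. With $m=1$, it does so for all $\alpha\in(0,2]$ at once.

## 6 RELATED WORKS

**State Entropy Maximization for Exploration** Hazan et al. (2019) apply the Frank–Wolfe method to a smoothed entropy. A different step size removes the logarithm from bounds such as Lemma 1 (Jaggi, 2013), but it leaves the smoothness assumption and the estimation error in place. Tiapkin et al. (2023) obtain $\tilde O(\varepsilon^{-2})$ sample bounds in finite episodic MDPs. Their bounds include the cost of learning to plan, which we leave to the oracle. Wolf et al. (2026) analyze a policy gradient method for a constrained version of the problem. Lee et al. (2019) use fictitious play with a learned density model and historical averaging.

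Our split into Propositions 1 and 2 follows the prediction-game view of Grünwald & Dawid (2004), as used by Tiapkin et al. Their forecaster is a normalized count, so the analogue of Proposition 1 is Gibbs' inequality. That argument is not available here, because the fixed-$k$ estimate is neither normalized nor consistent.

**Nearest-Neighbor Entropy Estimation** The reward derives from the estimator of Kozachenko & Leonenko (1987), which Mutti et al. (2021) and Liu & Abbeel (2021) used for exploration. The closest statistical result is that of Jiao et al. (2018). For independent samples from one $\alpha$-Hölder density on the torus, with $\alpha\le2$, they bound the fixed-$k$ estimation error by $O(n^{-\alpha/(\alpha+p)}\log n+n^{-1/2})$. The critical scale $n^{-1/(\alpha+p)}$ appears in their analysis too. Gao et al. (2026) study neighbor radii at fixed query points under dependent sampling. Neither work treats a planner that optimizes against the estimate. To our knowledge, Theorem 1 is the first convergence rate for true state entropy under a fixed-$k$ reward.

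Our proofs use the time change theorem of Meyer (1971), chaining with a quadratic offset (compare Liang et al., 2015), and Assouad's hypercube method.

## 7 CONCLUSION

The fixed-$k$ reward with uniform policy mixing maximizes differential state entropy at the optimal rate in the number of sampled states. The result holds in expectation and assumes that state densities exist, so it excludes singular state distributions. It also assumes independent draws within a batch and does not count samples used inside the planner. We do not claim that the number of planning calls is optimal.

## REFERENCES

Anonymous. Rethink maximum state entropy. Manuscript under double-blind review.

T. C. Brown and M. G. Nair. A simple proof of the multivariate random time change theorem for point processes. *Journal of Applied Probability*, 25(1):210–214, 1988.

Y. Gao, Y. Hou, and Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.

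P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32(4), 2004.

E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. In *ICML*, 2019.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

J. Jiao, W. Gao, and Y. Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. In *NeurIPS*, 2018.

L. F. Kozachenko and N. N. Leonenko. Sample estimate of the entropy of a random vector. *Problems of Information Transmission*, 23(2), 1987.

L. Lee, B. Eysenbach, E. Parisotto, E. Xing, S. Levine, and R. Salakhutdinov. Efficient exploration via state marginal matching. arXiv:1906.05274, 2019.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

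H. Liu and P. Abbeel. Behavior from the void: Unsupervised active pre-training. In *NeurIPS*, 2021.

P.-A. Meyer. Démonstration simplifiée d'un théorème de Knight. In *Séminaire de Probabilités V*, 1971.

M. Mutti, L. Pratissoli, and M. Restelli. Task-agnostic exploration via policy gradient of a non-parametric state entropy estimate. In *AAAI*, 2021.

B. Sendov and V. A. Popov. *The Averaged Moduli of Smoothness*. Wiley, 1988.

D. Tiapkin et al. Fast rates for maximum entropy exploration. In *ICML*, 2023.

F. Wolf, I. Fatkhullin, and N. He. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144, 2026.

## A APPENDIX

### A.1 PROOFS

#### A.1.1 POISSON CLOCKS AND AFFINE BRACKETS

Fix $h$ with $1/h\in\mathbb N$ and $\Omega(h)<\infty$. If there is no such $h$, the upper bounds are trivial. Let $w\le\bar v$ be the volume of a ball of radius $h$. Let $B_v(x)$ be the closed ball of volume $v$ around $x$, and let $\rho_v$ be its radius. We write $g(B)=\int_Bg$ and use the convention $0\log0=0$.

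**Poisson clocks.** Number the sampled states $X_1,X_2,\dots$, and put $f_i=d_{\pi_t}$ for $tm<i\le(t+1)m$ and $0\le t\le T$. For the analysis only, draw the batch of $\pi_T$ as well, and continue for $i>n$ with $f_i$ the standard Gaussian density. Given the past, including the planner's randomness so far, $X_i$ has density $f_i$. Let $N_j(B)=\#\{i\le j:X_i\in B\}$. For $x\in I$ and $j\le n$,

$$\log(V_j(x)\wedge w)=\log w-\int_0^w\mathbf 1\{N_j(B_v(x))\ge k\}\frac{dv}v .\tag{3}$$

The same identity holds with $\bar v$ in place of $w$.

Let $\xi_1,\xi_2,\dots$ be independent $\mathrm{Exp}(1)$ variables, independent of everything above. For a ball $B$, define

$$G_j=\sum_{i\le j}\xi_if_i,\qquad \Pi_B(a)=\#\{i:X_i\in B,\ G_i(B)\le a\}.$$

We use the following theorem (Meyer, 1971; Brown & Nair, 1988). *Take finitely many counting processes on a common filtration, with no common jumps and with continuous compensators that tend to infinity. If each is time-changed by the inverse of its own compensator, the results are independent unit-rate Poisson processes.*

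Let $X_i$ arrive at time $\xi_1+\dots+\xi_i$. The number of arrivals in $B$ has a compensator that grows at rate $f_i(B)$ between arrivals $i-1$ and $i$. This compensator tends to infinity, and the time-changed process is $\Pi_B$. Hence **each $\Pi_B$ is a unit-rate Poisson process, and these processes are independent for disjoint balls.**

Since $\Pi_B(a)=N_{i-1}(B)$ for $G_{i-1}(B)\le a<G_i(B)$, every function $\varphi$ satisfies

$$\int_0^{G_j(B)}\varphi(\Pi_B(a))\,da=\sum_{i\le j}\xi_if_i(B)\,\varphi(N_{i-1}(B)).\tag{4}$$

For $u>0$ and $\Gamma\sim\mathrm{Gamma}(k,1)$, put

$$\mu(u)=\log w-\int_0^w\mathbb P(\mathrm{Poi}(uv)\ge k)\frac{dv}v=\mathbb E\log\min(\Gamma/u,w).$$

From $\mathbb E\log\Gamma=\psi(k)$, $\mathbb E\Gamma=k$ and $\log_+y\le y$, we get

$$\psi(k)-\log u-\frac k{uw}\le\mu(u)\le\psi(k)-\log u.\tag{5}$$

**Affine brackets.** Partition $I$ into $h^{-p}$ cubes $Q$ of side $h$. Let $3Q$ be the closed concentric cube of side $3h$, and let $\mathcal P_Q$ be the cone of affine functions that are nonnegative on $3Q$. If $P\in\mathcal P_Q$ has value $P_0$ at the center, then

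$$\tfrac23P_0\le P\le\tfrac43P_0\quad\text{on }Q.\tag{6}$$

Let $g$ be a nonnegative multiple of an element of $\mathcal D$, and let $e=e(g;3Q)$. Adding $e$ to a best affine approximation gives $g^+\in\mathcal P_Q$ with $g\le g^+\le g+2e$ on $3Q$. Put $g^-=\max(0,1-3e/g^+_0)\,g^+\in\mathcal P_Q$, with $g^-=0$ if $g^+=0$. By (6), we have $g^-\le g$ and $g^+-g^-\le4e$ on $Q$.

Glue these functions over the cubes. The functional $e(\cdot\,;E)$ is a seminorm, and $3Q\subset x+(-2h,2h)^p$ for $x$ in the interior of $Q$. Therefore

$$g^-\le g\le g^+\ \text{ on } I,\qquad\int_I(g^+-g^-)\le4\omega(h)\int_I g.\tag{7}$$

The average of an affine function over a ball is its value at the center. So for $x\in I$ and $v\le w$,

$$g(B_v(x))\le v\,g^+(x),\qquad \int_I\Big|g(y)-\frac{g(B_v(y))}v\Big|\,dy\le2\omega(\rho_v)\int_I g.\tag{8}$$

#### A.1.2 A UNIFORM BOUND ON THE REWARD NOISE

Define

$$\varphi_1(a,j)=\mathbf 1\{j<k\},\qquad\varphi_2(a,j)=a\,\mathbf 1\{j=k-1\},\qquad\varphi_3(a,j)=\mathbf 1\{a>1,\ j<k\},$$

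and the centered fields

$$\zeta_l(x,u,v)=\varphi_l\big(uv,\Pi_{B_v(x)}(uv)\big)-\mathbb E\varphi_l\big(uv,\mathrm{Poi}(uv)\big),\qquad W_l(x,u)=\int_0^w\zeta_l(x,u,v)\frac{dv}v .$$

In each case $\mathbb E|\zeta_l|\le2uv$. Hence $W_l$ is well defined, has mean zero, and satisfies $\mathbb E|W_l(x,u)|\le2uw$.

**Lemma 2** *Let $F\ge0$ be a bounded deterministic function on $I$, and let $b(x,u)$ be deterministic with $|b|\le16$. Let $P$ be a random function that agrees on each cube $Q$ with an element of $\mathcal P_Q$, with $\mathbb E\int_IP<\infty$. It may depend arbitrarily on the data and on the $\xi_i$. Then for $l\in\{1,2,3\}$ and $\theta\in(0,1]$,*

$$\Big|\mathbb E\int_I\int_0^{P(x)}b(x,u)W_l(x,u)\,du\,dx\Big|\le\theta\,\mathbb ED(P,F)^2+\frac C{\theta h^p}.$$

*Proof.* Fix a cube $Q$, drop the index $l$, and let $D_Q$ be $D$ with the integral restricted to $Q$. For $P\in\mathcal P_Q$, put

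$$S(P)=\int_Q\int_0^{P(x)}bW\,du\,dx .$$

Almost surely $bW$ is integrable on bounded subsets of $Q\times[0,\infty)$, so $S$ is continuous. Let $q=p+2$, and let $\|\cdot\|_q$ be the $L^q$ norm of a random variable.

*Step 1: one deterministic function.* Let $P\in\mathcal P_Q\setminus\{0\}$ and $\chi:Q\to[-1,1]$ be deterministic. We have $0\le\varphi(a,j)\le(1+a)\mathbf 1\{j<k\}$. With $a=vP(x)$, (6) gives

$$\|\zeta(x,P(x),v)\|_q\le2(1+a)\,\mathbb P(\mathrm{Poi}(a)<k)^{1/q}\le Ce^{-a/(2q)}\le Ce^{-vP_0/(3q)}.$$

For $v\le w$, write

$$\int_Q\chi(x)\zeta(x,P(x),v)\,dx=\int_{[0,3\rho_v)^p}\ \sum_{x\in Q\cap(y+3\rho_v\mathbb Z^p)}\chi(x)\zeta(x,P(x),v)\,dy .$$

Each sum has at most $C|Q|/v$ terms. The balls involved are disjoint, so the terms are independent and centered. By the Marcinkiewicz–Zygmund inequality, a sum of $J$ such terms has $L^q$ norm at most $C\sqrt J$ times the largest individual norm. The displayed integral therefore has norm at most $C\sqrt{v|Q|}\,e^{-vP_0/(3q)}$. Integrating against $dv/v$ with Minkowski's inequality gives

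$$\Big\|\int_Q\chi(x)W(x,P(x))\,dx\Big\|_q\le C\sqrt{|Q|/P_0}.\tag{9}$$

*Step 2: increments.* For distinct deterministic $P,P'\in\mathcal P_Q$, put $P^s=sP+(1-s)P'$. Then

$$S(P)-S(P')=\int_0^1\int_Q(P-P')(x)\,(bW)(x,P^s(x))\,dx\,ds .$$

Apply (9) and use $\int_0^1(P_0^s)^{-1/2}ds=2/(\sqrt{P_0}+\sqrt{P_0'})$. This gives

$$\|S(P)-S(P')\|_q\le C\,\frac{|Q|^{1/2}\sup_Q|P-P'|}{\sqrt{P_0}+\sqrt{P'_0}}.\tag{10}$$

By (6), $|\sqrt P-\sqrt{P'}|$ is comparable to $|P-P'|/(\sqrt{P_0}+\sqrt{P_0'})$ on the closure of $Q$. All norms on the affine functions on a unit cube are equivalent. So the following three quantities are comparable, with constants depending only on $p$:

- the fraction in (10);
- the distance $D_Q(P,P')$;
- the Euclidean distance between $\Phi(P)$ and $\Phi(P')$, where $\Phi(P)\in\mathbb R^{p+1}$ lists the values of $\sqrt{|Q|P}$ at $p+1$ affinely independent vertices of $Q$.

It follows that $\|S(P)-S(P')\|_q\le CD_Q(P,P')$. It also follows that every $D_Q$-ball of radius $R$ in $\mathcal P_Q$ has a $2^{-i}R$-net with at most $C2^{i(p+1)}$ points.

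*Step 3: chaining.* Let $P^*$ minimize $D_Q(\cdot,F)$ over $\mathcal P_Q$. It is deterministic, so $\mathbb ES(P^*)=0$. Put

$$Z_R=\sup_{D_Q(P,P^*)\le R}|S(P)-S(P^*)|.$$

Take $\{P^*\}$ as the net for $i=0$, and link each point of the $i$-th net to a nearest point of the previous one. The maximum of $J$ variables has $L^q$ norm at most $J^{1/q}$ times the largest individual norm. Since $S$ is continuous and $q>p+1$,

$$\|Z_R\|_q\le C\sum_{i\ge1}2^{i(p+1)/q}\,2^{-i}R\le CR .$$

*Step 4: the quadratic offset.* Put $R_i=2^i/\theta$. Splitting $\mathcal P_Q$ into the ball of radius $R_0$ around $P^*$ and the shells $R_{i-1}<D_Q(P,P^*)\le R_i$ gives

$$\sup_{P\in\mathcal P_Q}\Big\{|S(P)-S(P^*)|-\frac\theta4D_Q(P,P^*)^2\Big\}\le Z_{R_0}+\sum_{i\ge1}\Big(Z_{R_i}-\frac{\theta R_i^2}{16}\Big)_+ .$$

Because $\mathbb E(Z-y)_+\le\mathbb EZ^q/y^{q-1}$, the right side has mean at most $(C/\theta)\sum_{i\ge0}2^{-i(q-2)}\le C/\theta$. The choice of $P^*$ gives $D_Q(P,P^*)\le2D_Q(P,F)$. So for random $P$,

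$$|\mathbb ES(P)|\le\theta\,\mathbb ED_Q(P,F)^2+C/\theta .$$

Summing over the $h^{-p}$ cubes proves the lemma. ∎

#### A.1.3 PROOF OF PROPOSITION 1

*Proof.* Write $G=G_j$, $g=jf$ and $F=g^+$. Note that $F$ is deterministic.

*Step 1: raising the level.* On each cube, set $U=G^+$ if $G_0^+\ge F_0/8$, and set $U=F/4$ otherwise. By (6), in both cases $U\ge G^+$ and $U\ge F/16$. Moreover, pointwise,

$$F\log(F/U)\ge F-G^++(\sqrt F-\sqrt U)^2 .\tag{11}$$

In the first case, (11) follows from $\log(F/U)\ge2(1-\sqrt{U/F})$. In the second, it follows from $\log4\ge5/4$.

Now write

$$-g\log U=-g\log g+g\log(g/F)+F\log(F/U)-(F-g)\log(F/U).$$

Apply $g\log(g/F)\ge g-F$, then (11), then $\log(F/U)\le\log16<3$. This gives

$$-g\log U\ge-g\log g+(g-G^+)-3(F-g)+(\sqrt F-\sqrt U)^2 .$$

Since $\mathbb E\int G=j=\int g$, (7) yields

$$-\mathbb E\int_I g\log U\ge j\big(H(f)-\log j\big)-16j\,\omega(h)+\mathbb ED(U,F)^2.\tag{12}$$

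*Step 2: the expected reward.* Fix $x\in I$ with $g(x)>0$. Let $v\le w$ and $B=B_v(x)$. Decompose according to the index at which $B$ receives its $k$-th point. Then use the independence of the $\xi_i$, identity (4), and $G(B)\le vU(x)$ from (8):

$$\begin{aligned}\mathbb P(N_j(B)\ge k)&=\mathbb E\sum_{i\le j}f_i(B)\mathbf 1\{N_{i-1}(B)=k-1\}\\&=\mathbb E\int_0^{G(B)}\mathbf 1\{\Pi_B(a)=k-1\}\,da\ \le\ \mathbb E\int_0^{U(x)}\varphi_2(uv,\Pi_B(uv))\frac{du}u .\end{aligned}$$

For every $y>0$ we have $\int_0^y\mathbb E\varphi_2(uv,\mathrm{Poi}(uv))\,du/u=\mathbb P(\mathrm{Poi}(yv)\ge k)$. Integrate the display against $dv/v$ and use (3):

$$\mathbb E\log V_j(x)\ge\mathbb E\,\mu(U(x))-\mathbb E\int_0^{U(x)}W_2(x,u)\frac{du}u.\tag{13}$$

The last term is integrable because $|W_2(x,u)|\le uw$.

*Step 3: absorbing the noise.* Multiply (13) by $g(x)$ and integrate over $x$. By (5) and $g\le16U$, the first term contributes at least

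$$j\psi(k)-\mathbb E\int_Ig\log U-16k/w .$$

In the second term, the range $u<F(x)/16$ is deterministic and lies below $U(x)$, so it contributes zero in expectation. To the rest, apply Lemma 2 with $\theta=1$ and

$$b(x,u)=\frac{g(x)}u\,\mathbf 1\{u\ge F(x)/16\}\le16 .$$

The second term thus contributes at least $-\mathbb ED(U,F)^2-Ch^{-p}$. The Hellinger term cancels the one in (12), which leaves

$$j\,\mathbb E\langle f,\log V_j\rangle\ge j\big(H(f)+\psi(k)-\log j\big)-16j\,\omega(h)-Ch^{-p}.$$

Divide by $j$ and optimize over $h$. ∎

#### A.1.4 PROOF OF PROPOSITION 2

*Proof.* We bound $m\sum_{t=0}^T\mathbb E\langle d_{\pi_t},\log V_{tm}\rangle$ and then divide by $n$.

*Step 1: removing the batches.* For $tm<i\le(t+1)m$, we have $V_{(t+1)m}\le V_{i-1}\le V_{tm}$. Using $f_i\le M$ and telescoping over $t$,

$$m\sum_{t=0}^T\langle d_{\pi_t},\log V_{tm}\rangle-\sum_{i=1}^n\langle f_i,\log V_{i-1}\rangle\le mM\int_I\log\frac{\bar v}{V_n}.$$

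We have $\mathbb P(N_n(B_v(x))\ge k)\le\min(1,nMv)$. By (3) with $\bar v$ in place of $w$, the right side has mean at most $mM(1+\log(nM\bar v))\le CmM\log(nM)$.

*Step 2: truncating large balls.* Since $X_i$ has conditional density $f_i$,

$$\mathbb E\sum_{i=1}^n\Big\langle f_i,\log_+\frac{V_{i-1}}w\Big\rangle=\mathbb E\int_w^{\bar v}\#\{i\le n:V_{i-1}(X_i)>v\}\frac{dv}v .$$

For $v<\bar v$, split $I$ into at most $C/v$ cells of diameter at most $\rho_v$. Only the first $k$ states in each cell can satisfy $V_{i-1}(X_i)>v$. The display is therefore at most $Ck/w\le Ch^{-p}$.

By the independence of the $\xi_i$, it remains to bound $\mathbb E\int_IY$, where

$$Y(x)=\sum_{i=1}^n\xi_if_i(x)\log(V_{i-1}(x)\wedge w).$$

*Step 3: changing the clock.* Write $G=G_n$. Fix $x\in I$ and $v\le w$, let $B=B_v(x)$, and let $\tau$ be the $k$-th jump time of $\Pi_B$. Put

$$y(x,v)=\sum_{i\le n}\xi_if_i(x)\mathbf 1\{N_{i-1}(B)<k\},\qquad z(x,v)=\sum_{i\le n}\xi_i\Big|f_i(x)-\frac{f_i(B)}v\Big|.$$

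Clearly $y\le G(x)$, and (4) gives $y\le\tau/v+z$. Hence

$$G(x)-y(x,v)\ge\big(G(x)-\tau/v\big)_+-z(x,v)=\int_0^{G(x)}\mathbf 1\{\Pi_B(uv)\ge k\}\,du-z(x,v).$$

By (3), $Y(x)=G(x)\log w-\int_0^w(G(x)-y(x,v))\,dv/v$. The definitions of $\mu$ and $W_1$ now give

$$Y(x)\le\int_0^{G(x)}\mu(u)\,du+\int_0^{G(x)}W_1(x,u)\,du+\int_0^wz(x,v)\frac{dv}v.\tag{14}$$

We integrate (14) over $I$ and take expectations. By (8) and $dv/v=p\,d\rho_v/\rho_v$, the third term contributes at most $2pn\,\Omega(h)$.

By (5), the first term is at most $G(\psi(k)+1-\log G)$, which is concave in $G$. Given all the $f_i$, the mean of $G$ is $\sum_{i\le n}f_i=n\bar d$. By Jensen's inequality, the first term contributes at most

$$n\big(\mathbb EH(\bar d)+\psi(k)+1-\log n\big).$$

*Step 4: the noise term.* For $uv>1$, we have $\zeta_1=\zeta_3$. For $uv\le1$, we have $\zeta_3=0$ and $\zeta_1\le\mathbb P(\mathrm{Poi}(uv)\ge k)\le uv$. Hence $W_1\le1+W_3$. Also

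$$W_3\ge-\int_1^\infty\mathbb P(\Gamma>a)\frac{da}a\ge-k .$$

So $k+1+W_3$ is nonnegative and dominates $W_1$. Since $G^-\le G\le G^+$,

$$\int_0^GW_1\,du\le\int_0^{G^-}W_1\,du+\int_0^{G^+}W_3\,du-\int_0^{G^-}W_3\,du+(k+1)(G^+-G^-).\tag{15}$$

By (7), $\mathbb E\int_I(G^+-G^-)\le4n\omega(h)$. The same quantity bounds $\mathbb ED(G^\pm,G)^2$. Conditioning on the $f_i$, and reading $0/0$ as $0$, we also have

$$\mathbb ED(G,n\bar d)^2\le\mathbb E\int_I\frac{(G-n\bar d)^2}{n\bar d}=\mathbb E\int_I\frac{\sum_{i\le n}f_i^2}{\sum_{i\le n}f_i}\le M .$$

The triangle inequality then gives

$$\mathbb ED(G^\pm,nf)^2\le3\big(4n\omega(h)+M+n\,\mathbb ED(\bar d,f)^2\big).$$

Apply Lemma 2, with $b=1$ and $F=nf$, to each of the three integrals on the right of (15). The second term of (14) contributes at most

$$9\theta n\,\mathbb ED(\bar d,f)^2+C\Big(n\omega(h)+M+\frac1{\theta h^p}\Big).$$

Add the bounds from Steps 1–4, divide by $n=m(T+1)$, and optimize over $h$. ∎

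#### A.1.5 PROOF OF THEOREM 1

*Proof.* Let $\Lambda$ denote the bracket in (1), and fix $f\in\mathcal D$. By the definition of the training error, for $1\le t\le T$,

$$\langle d_{\pi_t},\log V_{tm}\rangle\ge\langle f,\log V_{tm}\rangle-\varepsilon_{1,t-1}.$$

For $t=0$, the left side equals $\log\bar v\ge0$. We also have

$$m\sum_{t=1}^T\log(tm)\le\int_m^n\log u\,du\le n\log n-n+m .$$

Sum Proposition 1 over $j=m,2m,\dots,Tm$ and use $H(f)\le0$. Absorbing the leftover $(\psi(k)+1)/(T+1)$ into $C\Lambda$, we obtain

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\langle d_{\pi_t},\log V_{tm}\rangle\ge H(f)+\psi(k)+1-\log n-\bar\varepsilon_1-C\Lambda .$$

Since $\Delta$ is nonincreasing, $\Delta(n)\le\Lambda$. Comparing with Proposition 2 gives

$$H(f)-\mathbb EH(\bar d)\le\bar\varepsilon_1+9\theta\,\mathbb ED(\bar d,f)^2+C\Lambda/\theta.\tag{16}$$

Let $g=(f+\bar d)/2\in\mathcal D$. The inequality $\mathrm{KL}\ge D^2$ and the triangle inequality give

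$$\frac{\operatorname{gap}(f)+\operatorname{gap}(\bar d)}2\ge H(g)-\frac{H(f)+H(\bar d)}2=\frac{\mathrm{KL}(f\|g)+\mathrm{KL}(\bar d\|g)}2\ge\frac{D(\bar d,f)^2}4 .$$

Insert this into (16) and let $\operatorname{gap}(f)\to0$. Since $\operatorname{gap}(\bar d)\le\log M$ is bounded, we may rearrange to get

$$(1-18\theta)\,\mathbb E\operatorname{gap}(\bar d)\le\bar\varepsilon_1+C\Lambda/\theta .$$

Take $\theta=\delta/36$ and use $(1-\delta/2)^{-1}\le1+\delta$. This proves (1).

For an $(\alpha,L)$-regular MDP, $\Omega(h)\le L(1+1/\alpha)h^\alpha$. Choosing $1/h=\lceil j^{1/(\alpha+p)}\rceil$ gives $\Delta(j)\le C'j^{-\alpha/(\alpha+p)}$. Since $\alpha/(\alpha+p)<1$, the average of $\Delta(tm)$ over $t\le T$ is at most a constant times $(mT)^{-\alpha/(\alpha+p)}$. As $mT\ge n/2$ and $M\le L$, this proves (2). ∎

#### A.1.6 PROOF OF THEOREM 2

*Proof. Construction.* Let $h$ be the largest number of the form $1/(4J)$, $J\in\mathbb N$, for which $\lambda=h^{\alpha+p}$ satisfies $(n+1)\lambda\le(1-\gamma)/2$. Then $h\ge c'n^{-1/(\alpha+p)}$ for some $c'=c'(p,\alpha,\gamma)>0$.

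Split the half of $I$ where $x_1\le1/2$ into cubes of side $h$, and group them into $K=h^{-p}/4$ pairs. Fix a smooth density $\kappa$ with compact support in $(0,1)^p$. Let $\kappa_j^+$ and $\kappa_j^-$ be the translates of $h^{-p}\kappa(\cdot/h)$ to the two cubes of pair $j$. Let $\kappa_0$ be a fixed smooth density with compact support inside the other half of $I$. For $z\in[-1,1]^K$, define the density

$$\nu_z=(1-K\lambda)\kappa_0+\lambda\sum_{j=1}^K\Big(\frac{1+z_j}2\kappa_j^++\frac{1-z_j}2\kappa_j^-\Big).$$

The actions are the vectors $a\in\{-1,1\}^K$. From every state, action $a$ leads to a state with density $\nu_a$. The initial density is $\nu_{-\gamma\sigma}$, where $\sigma\in\{-1,1\}^K$ is unknown.

For a policy or a mixture, let $a^{(i)}$ be the action at step $i$, and let $\bar a=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb Ea^{(i)}$. Since $\nu_z$ is affine in $z$, the induced state density is

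$$\nu_z\quad\text{with}\quad z=\gamma\big(\bar a-(1-\gamma)\sigma\big).\tag{17}$$

*Regularity.* The second summand of $\nu_z$ is bounded by $Ch^\alpha$, and its second derivatives are bounded by $Ch^{\alpha-2}$, where $C$ depends only on $p$. Its affine approximation error on a cube of side $4r$ is thus at most $C\min(h^\alpha,r^2h^{\alpha-2})\le Cr^\alpha$. For $r\le1$, the first summand contributes at most $Cr^2\le Cr^\alpha$. The error vanishes for windows centered outside $[-2,3]^p$. Hence all these MDPs are $(\alpha,L_0)$-regular for some $L_0(p)$.

*The planner.* For any reward $r$, it is optimal to always play an action that maximizes $\langle\nu_a,r\rangle$. Let the planner return this policy, with ties broken by a fixed rule. Its answers do not depend on $\sigma$.

*The gap.* A mixture of constant policies achieves $z=0$ in (17). The components of $\nu_z$ have disjoint supports, so Pinsker's inequality gives

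$$\operatorname{gap}(\nu_z)=\lambda\sum_{j=1}^K\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+z_j}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12\big)\Big)\ge\frac\lambda2\sum_{j=1}^Kz_j^2 .$$

Draw $\sigma$ uniformly and run the algorithm. Then run its output for one more episode, and let $\hat a$ be the action taken at an independent time that equals $i$ with probability $(1-\gamma)\gamma^i$. Given $\sigma$ and the output, $\hat a$ has mean $\bar a$.

The vector $\hat a$ is a function of the $n+1$ initial states and of randomness independent of $\sigma$. Let $E_j$ be the event that none of these initial states falls in pair $j$. On $E_j$, their joint density does not depend on $\sigma_j$, so $\mathbb E[\sigma_j\hat a_j\mathbf 1_{E_j}]=0$. Therefore

$$\mathbb E[\sigma_j\bar a_j]=\mathbb E[\sigma_j\hat a_j]\le\mathbb P(E_j^c)\le(n+1)\lambda\le\frac{1-\gamma}2 .$$

By (17), $\mathbb Ez_j^2\ge(\mathbb E[\sigma_jz_j])^2\ge\gamma^2(1-\gamma)^2/4$. Since $K\lambda=h^\alpha/4$,

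$$\mathbb E\operatorname{gap}(\hat d)\ge\frac{\gamma^2(1-\gamma)^2}{32}\,h^\alpha\ge c\,n^{-\alpha/(\alpha+p)} .$$

This bound holds on average over $\sigma$, so it holds for at least one $\sigma$. ∎
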